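# No Flatter than π/4: How White Can a Run-Length Limited Waveform Be?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The constrained random demodulator (CRD) mixes its input with a bipolar sequence whose runs have length at least $d+1$. Its restricted isometry constant depends on how far the power spectrum of that sequence is from flat. We ask how small this distance can be. For $d=1$, the spectral density of every stationary sequence deviates from the white spectrum by at least $\pi/4$, and a square wave of uniformly random frequency attains this value. For $d=2$, the same construction attains the least possible peak-to-floor ratio, $(9\sqrt3+8\pi)/(9\sqrt3-4\pi)$. For general $d$ the least ratio has order $d^2$, and for odd $d$ the supremum of the spectral floor is $1/(d+2)$. These limits carry over to the CRD. At large compression ratios and sufficient sampling rates, the best restricted isometry constant over all sequences and gains tends to $\pi/4$ for $d=1$ and to $6\pi/(9\sqrt3+2\pi)$ for $d=2$. For $d=1$, even compression ratio $L\ge4$ and sparsity at least $L$, the constant is at least $(L/4)\sin(\pi/L)$. This bound is sharp at $L=4,6,8$.**

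## I. Introduction

An analog-to-digital converter pays for speed with resolution, so it is useful to sample spectrally sparse signals below their Nyquist rate. The random demodulator (RD) of Tropp et al. [2] does this by mixing the input with a white bipolar sequence and then integrating. The mixer, however, must still switch at the Nyquist rate.

Harms, Bajwa and Calderbank [1], [3] slowed the mixer down by using a *run-length limited* (RLL) modulating sequence (MS), whose runs have length at least $d+1$. They related the restricted isometry property (RIP) of the resulting CRD to the deviation $\|F-1\|_\infty$, where $F$ is the power spectrum of the MS. Their guarantee needs this deviation to be below one. For $d=1$ they examined two sequences: a repetition code, with deviation $1$, and a Markov sequence, for which they report about $0.9$.

These examples do not show how much of the loss comes from the choice of sequence and how much is forced by the constraint. We therefore ask: *what is the flattest spectrum that an RLL sequence can have, and what is the best RIP constant that a CRD can have?*

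### A. Our Contributions

Our first contribution is an exact solution of the spectral problem for $d=1$ and $d=2$ (Theorem 1). In both cases the optimal spectrum is unique and takes just two values. For every $d\ge2$ the deviation exceeds one, so without rescaling the criterion of [1] can be met only at $d=1$. We also find the order of the best peak-to-floor ratio for all $d$, and the exact best floor for odd $d$ (Theorem 2).

Our second contribution is to show that these numbers govern the CRD itself. The lower bounds hold for every admissible MS, deterministic or random. At large compression ratios they are approached by stationary, finitely dependent sequences with bounded runs (Theorem 3). For $d=1$ we also find the best constant at the compression ratios $4$, $6$ and $8$ simulated in [1], for sparsity at least the ratio (Theorem 4). The same argument identifies the best spectral match to the half-band tone priors of [1] (Corollary 1).

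The closest earlier work is [3], which names a small deviation as a design goal and analyzes particular sequences. Spectra of given RLL codes are computed in [4], and methods for shaping binary spectra appear in [5]–[7]. We know of no earlier determination of the optimum over all RLL sequences. Several ingredients are classical. Covariances of $\pm1$ processes have a long history [8], and swept square waves are used in radar [9]. Two-level extremal densities are typical of Markov's moment problem [10]. The taper in Theorem 4 resembles the commuting matrices of [11]. The key new observation is that the two-level solution of the moment problem is exactly the spectrum of an RLL sequence.

## II. The Constrained Random Demodulator

Let $W$ be the bandwidth and $R$ the sampling rate, and suppose that the compression ratio $L=W/R$ is an integer. The CRD matrix is $\Phi=HDU$. Here $U$ is the unitary $W\times W$ Fourier matrix, $D$ is diagonal and carries the MS $\varepsilon_n\in\{\pm1\}$, and $H$ sums over $R$ consecutive *windows* of length $L$. We write $w_1,\dots,w_R\in\{\pm1\}^L$ for the parts of the MS in these windows.

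Following [2], let $|||A|||$ be the largest norm of a principal submatrix of $A$ of order at most $S$. The RIP constant is
$$\delta_S(\Phi)=|||\Phi^*\Phi-I|||.$$
We allow an arbitrary gain $\gamma>0$ and study $\delta_S(\gamma\Phi)$.

Throughout, $d\geq1$ and $m=d+1$. A sequence or finite word is *$d$-constrained* if any two of its sign changes are at least $m$ apart. The first and last runs of a finite word may be short. It is a *$(d,k)$ sequence* if, in addition, no run is longer than $k+1$. A random sequence is *finitely dependent* if, for some $\ell$, its restrictions to any two sets at distance greater than $\ell$ are independent.

Let $\langle\cdot\rangle$ denote the mean over $\omega\in[-\pi,\pi]$. A stationary sequence has *spectrum* $F$ if $F$ is an even, nonnegative function with
$$r(n):=\mathbb E[\varepsilon_0\varepsilon_n]=\langle F\cos n\omega\rangle\quad\text{for all }n.$$
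Then $\langle F\rangle=1$, and $a\le F\le b$ implies
$$a\|x\|_2^2\le \mathbb E\Big|\sum_n x_n\varepsilon_n\Big|^2\le b\|x\|_2^2. \tag{1}$$

As $F$ ranges over the spectra of stationary $d$-constrained sequences, define the best *deviation*, *ratio* and *floor*:
$$\mu_d=\inf_F\|F-1\|_\infty,\qquad \kappa_d=\inf_F\frac{\sup F}{\inf F},\qquad \phi_d=\sup_F\,\inf F .$$
Suprema and infima over $\omega$ are essential ones. The best deviation after rescaling is
$$\delta_d^\star:=\inf_{F}\,\inf_{c>0}\|cF-1\|_\infty=\frac{\kappa_d-1}{\kappa_d+1}. \tag{2}$$

## III. The Flattest RLL Spectra

The run-length constraint has a simple spectral consequence. Put $u_n=\varepsilon_n-\varepsilon_{n-1}$. Then $u_0u_j=0$ for $1\le j\le d$, and taking expectations gives
$$\langle F\,(1-\cos\omega)\cos j\omega\rangle=0,\qquad 1\le j\le d. \tag{3}$$

Our extremal sequence is the *random square wave*
$$\varepsilon_n=(-1)^{\lfloor\varphi+n\nu\rfloor}, \tag{4}$$
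where $\varphi$ is uniform on $[0,2)$ and $\nu$ is independent and uniform on $(0,1/m]$. This sequence is stationary. It is $d$-constrained because each run has length at least $\lfloor1/\nu\rfloor\ge m$.

**Theorem 1** (Flattest spectra for $d=1,2$)**.** *We have*
$$\mu_1=\delta_1^\star=\frac\pi4,\qquad \kappa_1=\frac{4+\pi}{4-\pi}\approx8.32,\qquad \kappa_2=\frac{9\sqrt3+8\pi}{9\sqrt3-4\pi}\approx13.47.$$
*Up to null sets, the only optimal spectra are*
$$F_1=1+\frac\pi4\,\mathrm{sgn}(\cos\omega),\qquad F_2=1-\frac{4\pi}{9\sqrt3}+\frac{4\pi}{3\sqrt3}\,\mathbf 1_{\{|\omega|<\pi/3\}}.$$
*These are the spectra of (4) for $d=1$ and $d=2$.*

*Proof.* Let $g_d=(1-\cos\omega)\sum_{j=1}^d\cos j\omega$, so that
$$g_1=\cos\omega\,(1-\cos\omega),\qquad g_2=\sin^2\omega\,(2\cos\omega-1).$$
In both cases $g_d>0$ on $(0,\pi/m)$ and $g_d<0$ on $(\pi/m,\pi)$. By (3),
$$\int_0^{\pi/m}F\,g_d=\int_{\pi/m}^{\pi}F\,|g_d|. \tag{5}$$
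Let $I_+$ and $I_-$ be the integrals of $|g_d|$ over these two intervals. Direct integration gives
$$(I_+,I_-)=\Big(1-\frac\pi4,\ 1+\frac\pi4\Big)\ \text{ for }d=1,\qquad (I_+,I_-)=\Big(\frac{9\sqrt3-4\pi}{24},\ \frac{9\sqrt3+8\pi}{24}\Big)\ \text{ for }d=2.$$
If $0<a\le F\le b$, then (5) yields $b/a\ge I_-/I_+$. Equality forces $F=b$ on the first interval and $F=a$ on the second. Together with $\langle F\rangle=1$, this gives $F=F_d$.

It remains to compute the spectrum of (4). Averaging over $\varphi$ gives $\mathbb E[\varepsilon_0\varepsilon_n\mid\nu]=\Lambda(n\nu)$, where $\Lambda$ has period $2$ and $\Lambda(t)=1-2|t|$ on $[-1,1]$. Its primitive $G(t)=\int_0^t\Lambda$ equals $t(1-t)$ on $[0,1]$ and satisfies $G(t+1)=-G(t)$. Hence
$$r(n)=\frac mn\,G\Big(\frac nm\Big),\qquad n\ge1. \tag{6}$$
On half-integers and on multiples of $1/3$, the function $G$ is a multiple of a sine:
$$G(n/2)=\frac14\sin\frac{n\pi}2,\qquad G(n/3)=\frac{4}{9\sqrt3}\sin\frac{n\pi}3 .$$
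The indicator of $\{|\omega|<\pi/m\}$ has Fourier coefficients $\sin(n\pi/m)/(\pi n)$. So (6) and $r(0)=1$ identify the spectra as $F_1$ and $F_2$.

Finally, (2) gives $\mu_1\ge\delta_1^\star=\pi/4=\|F_1-1\|_\infty$. Any $F$ with deviation $\pi/4$ has ratio at most $\kappa_1$, and so equals $F_1$. ∎

For comparison, the maximum-entropy $(1,\infty)$ sequence has spectrum
$$\frac{2/\sqrt5}{1-\sqrt5\cos\omega+2\cos^2\omega}$$
(see [4] for the general formula). Its ratio is $8(3+\sqrt5)/3\approx13.96$. By this measure, the best sequence with runs of length at least three is flatter than the maximum-entropy sequence with runs of length at least two.

The sequence (4) is not ergodic and satisfies no finite $k$ constraint. The next lemma removes both defects at arbitrarily small cost. It uses a theorem of Holroyd and Liggett [12]: every non-lattice shift of finite type on $\mathbb Z$ supports a stationary, finitely dependent process. In particular, for each $M$ there is a stationary, finitely dependent set of *markers* in $\mathbb Z$ whose gaps all equal $M$ or $M+1$.

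**Lemma 1** (From words to sequences)**.** *Let $w$ be a random $d$-constrained word of length $B$, and put*
$$P(\omega)=\frac1B\,\mathbb E\Big|\sum_n w_ne^{in\omega}\Big|^2.$$
*There is a stationary, finitely dependent, mean-zero $(d,B+3m)$ sequence whose spectrum $F$ satisfies*
$$\big|\sqrt{cF(\omega)}-\sqrt{P(\omega)}\big|\le 3m/\sqrt B\quad\text{for all }\omega,$$
*for some constant $c\in[1,1+3m/B]$.*

*Proof.* For $e\in\{0,1\}$, form a block $w^{e}$ from $w$ as follows. Prepend $m-1$ copies of the first symbol. Append $m-1$ copies of the last symbol, and then $m+e$ copies of its negative. The block has length $M+e$, where $M=B+3m-2$. It contains a sign change, and all its runs, including the two end runs, have length at least $m$.

Take markers with gaps $M$ and $M+1$. Attach to each integer an independent copy of $w$ and an independent fair sign. Starting at each marker, fill the next gap with the block of the correct length built from that marker's word, multiplied by its sign.

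The result is stationary, has mean zero, and has run lengths between $m$ and $B+3m$. Each symbol depends only on markers and labels within distance $M+1$, so the sequence is finitely dependent.

Let $\lambda_e$ be the probability that a block of length $M+e$ starts at $0$. Then $\lambda_0M+\lambda_1(M+1)=1$. The random signs make distinct blocks uncorrelated, so
$$F(\omega)=\sum_{e=0}^1\lambda_e\,\mathbb E\Big|\sum_n w^e_ne^{in\omega}\Big|^2 .$$
Set $c=1/(B(\lambda_0+\lambda_1))$, which lies in the stated range. Each block is a translate of $w$ with fewer than $3m$ symbols added. Minkowski's inequality now gives the estimate. ∎

If $w$ is a segment of a stationary sequence with spectrum in $[a,b]$, then $a\le P\le b$ by (1). Letting $B\to\infty$ shows that $\mu_d$, $\kappa_d$ and $\phi_d$ are all approached by finitely dependent sequences with finite $k$.

**Theorem 2** (Longer runs)**.**

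*(a) For every $d\ge2$, $\ \mu_d\ge9\pi/28>1$.*

*(b) For odd $d$, $\ \phi_d=1/(d+2)$. For even $d$,*
$$\frac1{d+2}\le\phi_d\le\frac{1}{d+2}\sec^2\frac{\pi}{2d+4}.$$

*(c) For every $d$, $\ \kappa_d\ge\cot^2\frac{\pi}{2d+4}$. As $d\to\infty$,*
$$\Big(\frac4{\pi^2}-o(1)\Big)d^2\le\kappa_d\le\Big(\frac{14\zeta(3)}{\pi^2}+o(1)\Big)d^2 .$$

*Proof.* (a) Write $x=\cos\omega$ and
$$h=1+(1-\cos\omega)\big(\tfrac32\cos\omega+\cos2\omega\big)=x(1+x)\big(\tfrac52-2x\big).$$
By (3), $\langle Fh\rangle=1$, while $\langle h\rangle=1/4$. Since $h$ has the sign of $x$,
$$\langle|h|\rangle=\tfrac52\langle|x|\rangle-2\langle|x|^3\rangle=\frac7{3\pi}.$$
Therefore $\tfrac34=\langle(F-1)h\rangle\le\frac7{3\pi}\|F-1\|_\infty$.

(b) The word $\varepsilon_0,\dots,\varepsilon_m$ has at most one sign change. Up to a global sign, it consists of $p$ plus signs followed by minus signs, for some $0\le p\le m$. If $z=e^{i\omega}$ and $z^{m+1}=-1$, then
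$$\Big|\sum_{n=0}^m\varepsilon_nz^n\Big|=\Big|\frac{1-2z^p+z^{m+1}}{1-z}\Big|=\frac1{|\sin(\omega/2)|},$$
whatever the value of $p$. By (1), $(m+1)\inf F\le1/\sin^2(\omega/2)$. Take $\omega=\pi$ for odd $d$, and $\omega=\pi-\pi/(m+1)$ for even $d$.

For the lower bound, repeat the pattern
$$+^m\ ?\ -^m\ ?$$
with a uniformly random shift, filling each "?" with an independent fair sign. The sequence is $d$-constrained. The free signs have density $1/(m+1)$, so every segment has $P\ge1/(m+1)$. Apply Lemma 1 and let $B\to\infty$.

(c) Suppose $0<a\le F\le b$. For $y\in\mathbb R^m$, put $y_0=y_{m+1}=0$. The variables $u_1,\dots,u_m$ are orthogonal, so
$$\mathbb E\Big|\sum_{n=0}^m(y_n-y_{n+1})\varepsilon_n\Big|^2=\mathbb E\Big|\sum_{n=1}^my_nu_n\Big|^2=\|y\|_2^2\,\mathbb E u_0^2 .$$
The form $\sum_n(y_n-y_{n+1})^2$ has extreme eigenvalues $4\sin^2\beta$ and $4\cos^2\beta$, where $\beta=\pi/(2m+2)$. By (1),
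$$4a\cos^2\beta\le\mathbb Eu_0^2\le4b\sin^2\beta,$$
which proves the lower bound.

For the upper bound we use (4). Expand $\Lambda(t)=\frac8{\pi^2}\sum_{j\text{ odd}}j^{-2}\cos\pi jt$, with $j\geq1$. The $j$th harmonic spreads uniformly over $|\omega|<j\pi/m$, modulo $2\pi$. Thus, for almost every $s\in[0,1]$,
$$F(\pi s)=\frac{8m}{\pi^2}\sum_{l\in\mathbb Z}\tau\big(m|s+2l|\big),\qquad \tau(y)=\sum_{j>y,\ j\text{ odd}}j^{-3}.$$
Since $\tau\le7\zeta(3)/8$ and $\tau(y)=O(y^{-2})$, we have $\sup F\le7\zeta(3)m/\pi^2+O(1/m)$.

Comparison with an integral gives $\tau(y)\ge\frac14(y+2)^{-2}$. Pair the arguments $m(2l+s)$ and $m(2l+2-s)$ for $l\ge0$. By convexity,
$$F\ge\frac{4m}{\pi^2}\sum_{l\ge0}\frac1{(m(2l+1)+2)^2}\ge\frac m{2(m+2)^2}.$$
Dividing the two bounds completes the proof. ∎

Part (a) also limits the exact hypothesis of [1, Theorem 1], which requires $|||\Delta|||<1$ for $\Delta=\mathbb E\Phi^*\Phi-I$. For a stationary MS, the diagonal of $\Delta$ consists of the values of
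$$\sum_{0<|n|<L}(1-|n|/L)\,r(n)e^{in\omega}$$
at the $W$ Fourier frequencies. If $d\ge2$ and $R\ge2$, averaging these values against $h$ gives $3/4-O(1/L)$. The average of $|h|$ is $7/(3\pi)+O(1/W)$. Hence $|||\Delta|||\ge9\pi/28-O(1/L)$, and the hypothesis fails for all large $L$.

## IV. The Best Restricted Isometry Constants

We now pass from spectra to measurement matrices. The upper bounds use the following standard estimate. We make no attempt to optimize its logarithms.

**Lemma 2.** *Suppose that the rows of a random $R\times W$ matrix $\Phi$, with $R\le W$ and $W\geq2$, split into $q$ classes, each consisting of independent rows. Let $Z$ be the largest modulus of an entry, and suppose that $\mathbb E\Phi^*\Phi\preceq bI$. Then*
$$\mathbb E|||\Phi^*\Phi-\mathbb E\Phi^*\Phi|||\le\sigma^2+\sigma\sqrt b,\qquad \sigma^2=Cq^2S\log^4W\cdot\mathbb EZ^2,$$
*where $C$ is an absolute constant.*

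*Proof.* We use the inequality of Rudelson and Vershynin [13], in the form given in [2]. For at most $W$ vectors $z_r\in\mathbb C^W$ with $\|z_r\|_\infty\le Z$, and independent fair signs $\xi_r$,
$$\mathbb E_\xi\,|||\textstyle\sum_r\xi_rz_rz_r^*|||\le C'Z\sqrt S\,\log^2W\cdot|||\sum_rz_rz_r^*|||^{1/2}.$$
Let $X$ be the expectation to be bounded. Symmetrize within each class and apply this inequality. Each partial Gram matrix is dominated by $\Phi^*\Phi$, so the Cauchy–Schwarz inequality gives $X\le\sigma\sqrt{X+b}$. Solving for $X$ proves the claim. ∎

If every window has the same covariance $T=\mathbb E\,w_rw_r^{\mathsf T}$, then
$$\mathbb E\Phi^*\Phi=U^*(I_R\otimes T)U. \tag{7}$$
This matrix has the same eigenvalues as $T$.

**Theorem 3** (Best RIP constant at large compression ratios)**.** *Let $d\ge1$.*

*(a) There is an absolute constant $C$ such that, for every $d$-constrained MS, every gain $\gamma$ and every $S\ge1$,*
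$$\delta_S(\gamma\Phi)\ge\delta_d^\star-C\Big(\frac{d+1}{\sqrt L}+\frac1R\Big).$$

*(b) For each $\eta\in(0,1)$, there are a stationary, finitely dependent $(d,k)$ sequence with $k<\infty$, a gain $\gamma$, and a constant $C(d,\eta)$ with the following property. If $W\ge2$ and $R\ge C(d,\eta)\,S\log^5W$, then*
$$\delta_S(\gamma\Phi)\le\delta_d^\star+\eta$$
*with probability at least $1-\eta$. For $d=1$ one may take $\gamma=1$.*

By Theorems 1 and 2,
$$\delta_1^\star=\frac\pi4\approx0.785,\qquad\delta_2^\star=\frac{6\pi}{9\sqrt3+2\pi}\approx0.862,\qquad1-\delta_d^\star=\Theta(d^{-2}).$$

*Proof.* (a) It suffices to treat $S=1$. We may assume that $\delta:=\delta_1(\gamma\Phi)<1$, $R\ge7$ and $m\le\sqrt L$, since otherwise the claim is trivial for large $C$.

Let $w$ be a uniformly chosen window of the given MS, and define $P$ as in Lemma 1 with $B=L$. The squared column norms of $\Phi$ are the values $P(2\pi j/W)$. Thus $|\gamma^2P-1|\le\delta$ on this grid.

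The trigonometric polynomial $\gamma^2P-1$ has degree less than $L$, and every frequency is within $\pi/W$ of the grid. Bernstein's inequality gives
$$\|\gamma^2P-1\|_\infty\le\frac{\delta}{1-\pi/R}\le\delta+\frac7R .$$
In particular, $\gamma^2P\le3$ and $\gamma^2=\langle\gamma^2P\rangle\le3$. Lemma 1 now supplies a $d$-constrained spectrum $F$ with
$$\|c\gamma^2F-1\|_\infty\le\delta+7/R+O(m/\sqrt L).$$
By (2), the left side is at least $\delta_d^\star$.

(b) By (2) and Lemma 1, there are a finitely dependent, mean-zero $(d,k)$ sequence and a gain with $\|\gamma^2F-1\|_\infty\le\delta_d^\star+\eta/2$. For $d=1$, starting from $F_1$ allows $\gamma=1$. By (1) and (7),
$$\|\gamma^2\mathbb E\Phi^*\Phi-I\|\le\delta_d^\star+\eta/2.$$

Let $\ell$ be the dependence distance and put $q=\ell+1$. Rows in the same residue class modulo $q$ are independent. Each entry of $\Phi$ splits into at most $q$ sums, each of at most $L$ independent centered terms of modulus $W^{-1/2}$. Hoeffding's inequality and a union bound give $\mathbb EZ^2=O(q^2\log W/R)$.

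For $C(d,\eta)$ large enough, Lemma 2 bounds the expected deviation of $\gamma^2\Phi^*\Phi$ from its mean by $\eta^2/2$. Markov's inequality completes the proof. ∎

The experiments in [1] use $L=4,6,8$, where Theorem 3(a) gives no information. For $d=1$, a tapered form of (5) gives a bound that is exact at these ratios. Put
$$\theta_L=\frac L4\sin\frac\pi L,\qquad\text{so that}\qquad 0\le\frac\pi4-\theta_L\le\frac{\pi^3}{24L^2}.$$

**Theorem 4** (Fixed compression ratio, $d=1$)**.** *Let $L\ge4$.*

*(a) If $L$ is even and $S\ge L$, then $\delta_S(\gamma\Phi)\ge\theta_L$ for every $1$-constrained MS and every gain.*

*(b) There is a random $(1,L+1)$ MS with the following property. For every $\eta\in(0,1)$, if $R\ge C(L,\eta)\,S\log^4W$, then $\delta_S(\Phi)\le\pi/4+\eta$ with probability at least $1-\eta$. For $L=4,6,8$, the number $\pi/4$ can be replaced by $\theta_L$, that is, by $1/\sqrt2$, $3/4$ and $2\sin(\pi/8)$, respectively.*

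*Proof.* (a) Let $\delta=\delta_S(\gamma\Phi)$ and $T=R^{-1}\sum_rw_rw_r^{\mathsf T}$. Repeat a vector $x\in\mathbb C^L$ in every window and scale it by $R^{-1/2}$. The resulting signal has norm $\|x\|_2$ and at most $L$ tones. The squared norm of its sample vector is $x^*Tx$. Hence
$$(1-\delta)I\preceq\gamma^2T\preceq(1+\delta)I. \tag{8}$$

Put $\alpha=\pi/L$. For $x=(x_0,\dots,x_{L-1})$, define
$$v_n=\sin(n\alpha)(x_n-x_{n-1})\quad(0<n<L),\qquad v_0=v_L=0.$$
Define a Hermitian matrix $A$ by
$$x^*Ax=\mathrm{Re}\sum_{n=0}^{L-1}\overline{v_n}\,v_{n+1}.$$
This form vanishes on every $1$-constrained word, so $\mathrm{tr}(TA)=0$.

Let $e_\omega(n)=e^{in\omega}/\sqrt L$. Modulo $2\pi$, each of the grids
$$\Omega=\{\pi/2+(2l+1)\alpha:l\in\mathbb Z\},\qquad\Xi=\{\pi/2+2l\alpha:l\in\mathbb Z\}$$
indexes an orthonormal basis of $\mathbb C^L$. For $x=e_\omega$ with $\omega\in\Omega$,
$$v_n=\frac{1-e^{-i\omega}}{2i}\big(e_{\omega+\alpha}(n)-e_{\omega-\alpha}(n)\big),\qquad0\le n\le L. \tag{9}$$
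By linearity, every $x$ gives an expansion $v=\sum_{\xi\in\Xi}c_\xi e_\xi$ on $0\le n\le L$. Orthonormality then yields
$$x^*Ax=\sum_{\xi\in\Xi}|c_\xi|^2\cos\xi. \tag{10}$$

Let $E_\pm$ be the span of those $e_\omega$, $\omega\in\Omega$, with $\pm\cos\omega>0$. Since $L$ is even, both zeros of the cosine belong to $\Xi$, and $\mathbb C^L=E_+\oplus E_-$. By (9), vectors in $E_+$ produce only frequencies with $\cos\xi\ge0$, and vectors in $E_-$ only frequencies with $\cos\xi\le0$. The two sets overlap only where the weight in (10) vanishes. Therefore $A=A_+-A_-$, where $A_\pm$ is positive semidefinite and supported on $E_\pm$.

From (9) and (10),
$$e_\omega^*Ae_\omega=\cos\alpha\,\cos\omega\,(1-\cos\omega).$$
On each half of $\Omega$, $|\cos\omega|$ runs through the values $\sin((2l+1)\alpha)$ for $0\le l<L/2$. These values have sum $1/\sin\alpha$ and sum of squares $L/4$. Thus
$$\mathrm{tr}A_\pm=(1\mp\theta_L)\cot\alpha .$$
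Combining $\mathrm{tr}(TA_+)=\mathrm{tr}(TA_-)$ with (8) gives
$$(1+\delta)(1-\theta_L)\ge(1-\delta)(1+\theta_L),$$
which is the inequality $\delta\ge\theta_L$.

(b) Draw the windows independently as length-$L$ segments of (4) with $m=2$. Their covariance satisfies $\|T-I\|\le\pi/4$ by (1) and Theorem 1.

For $L=4,6,8$, use the following distributions instead, with $t=\sqrt2-1$. Choose a seed with the probability shown. Then apply the shift
$$(x_0,\dots,x_{L-1})\mapsto(sx_{L-1},x_0,\dots,x_{L-2})$$
a uniformly random number of times between $0$ and $L-1$.

| $L$ | $s$ | Seeds and probabilities | $r(1),\dots,r(L/2)$ |
|---|---|---|---|
| 4 | $-1$ | `++++` ($1$) | $\frac12,\ 0$ |
| 6 | $+1$ | `++++++` ($\frac14$), `+++---` ($\frac38$), `++++--` ($\frac38$) | $\frac12,\ 0,\ -\frac14$ |
| 8 | $-1$ | `++++++++` ($\frac12$), `+++---++` ($t$), `++++--++` ($\frac12-t$) | $\frac12,\ 0,\ -\frac t2,\ 0$ |

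All the resulting words are $1$-constrained. Their covariance is circulant when $s=1$ and negacirculant when $s=-1$, with the correlations listed. Its eigenvalues, indexed by $\omega\in\Omega$, are respectively
$$1+\cos\omega,\qquad1+\cos\omega-\tfrac14\cos3\omega,\qquad1+\cos\omega-t\cos3\omega .$$
In each case these equal $1+\theta_L\,\mathrm{sgn}(\cos\omega)$ on $\Omega$.

In all cases the rows are independent and $Z^2\le L/R$. Equation (7), Lemma 2 and Markov's inequality give the claimed bounds on $\delta_S(\Phi)$.

It remains to enforce the constraints across window boundaries. Negating a window does not change $\Phi^*\Phi$. Moving from left to right, choose the window signs so that a boundary carries a sign change exactly when both adjacent end runs have length at least two. Every end run of length one at an internal boundary is then extended. A run crosses a boundary only if it has a single symbol on one side of it, so no run is longer than $L+2$. The MS is therefore a $(1,L+1)$ sequence. ∎

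The three optimal designs have $k\le9$, so they obey the $(1,20)$ constraint used in [1]. Part (a) also shows that, for even $L\geq4$ and $2S\ge L$, no RLL sequence and no gain meet the condition $\delta_{2S}<1/\sqrt2$ of Cai and Zhang [14]. That condition is only sufficient for recovery, so this does not imply that Basis Pursuit fails.

## V. Matching a Tone Prior

The knowledge-enhanced CRD of [1] aims to match the spectrum of the MS to a prior on the tones. Its experiments put a fraction $\rho=0.85$ of the tones in the lower half of the band. For $0<\rho<1$, let $p_\rho$ equal $2\rho$ on $|\omega|<\pi/2$ and $2(1-\rho)$ elsewhere. We measure the mismatch of a spectrum $F$ by
$$\frac{\sup(F/p_\rho)}{\inf(F/p_\rho)}.$$
The same sequence turns out to be best for every such prior.

**Corollary 1.** *Let $\chi=\rho/(1-\rho)$. Among the spectra of stationary $1$-constrained sequences, the least mismatch is $\max\{\chi/\kappa_1,\ \kappa_1/\chi\}$, and $F_1$ attains it. An exact match is possible if and only if $\rho=\frac12+\frac\pi8\approx0.893$.*

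*Proof.* Suppose that $ap_\rho\le F\le bp_\rho$. The left side of (5) lies in $2\rho I_+[a,b]$, and the right side lies in $2(1-\rho)\kappa_1I_+[a,b]$. These intervals must meet, which gives the lower bound on $b/a$. The quotient $F_1/p_\rho$ takes two values whose ratio is $\kappa_1/\chi$, so it attains the bound. Finally, $\chi=\kappa_1$ is equivalent to $\rho=\frac12+\frac\pi8$. ∎

For the prior of [1], the least mismatch is about $1.47$.

## VI. Conclusion

Forbidding runs of length one forces a spectral deviation of $\pi/4$. At large compression ratios, this is also the best RIP constant of a CRD. A square wave of random frequency gives the flattest spectrum for $d=1$ and the least peak-to-floor ratio for $d=2$. For longer runs it is optimal up to a constant factor in that ratio.

Three questions remain open. We have not determined $\kappa_d$ for $d\ge3$. We do not know whether some finite $k$ attains the deviation $\pi/4$ exactly, rather than in the limit. We also do not know whether the bound $(L/4)\sin(\pi/L)$ is sharp for every even $L$.
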